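# Capacity of AGN Channels Driven by Unstable Noise and Observed Modulo One: Transcendental, Algebraic, and Pisot–Salem Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of an additive Gaussian noise (AGN) channel driven by unstable noise grows exponentially and overflows any receiver of fixed range. We ask what capacity remains when the receiver wraps around and observes $Y_t=X_t+V_t \bmod 1$. The noise is ARMA of any order, with a minimum-phase numerator, no poles on the unit circle, and a known initial state. For power $\kappa\ge 1/12$, we express the capacity, with and without feedback, exactly in terms of finitely many channels with stationary noise. The formula depends on which unstable poles are algebraic, and it needs no Diophantine hypothesis. For AR$(c)$ noise with $|c|>1$, innovation variance $K_W$ and $\kappa\ge1/12$, we obtain the following.

1) If $c$ is transcendental, the capacity is within $3e^{-2c^2}$ nats of $[\frac12\log\frac1{2\pi eK_W}]^+$, and it is exactly zero above a finite noise level.
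2) If $c$ is algebraic, the capacity is positive at every noise level.
3) An arbitrary unknown initial state leaves the capacity unchanged at all noise levels if and only if $|c|$ is a Pisot or Salem number.

If the unstable poles are transcendental and no ratio of two distinct ones is a root of unity, we also reduce the non-feedback capacity at every power to that of a stable noise.

## I. Introduction, Motivation, and Main Results

Charalambous, Kourtellaris and Loyka [1] study the AGN channel driven by first-order autoregressive noise AR$(c)$, including the unstable case $|c|>1$. They observe that their rates increase with $|c|$, and they ask when capacity is independent of the initial state. These rates presuppose a receiver that records numbers of size $|c|^t$ to constant absolute precision. A standard way to handle a signal that exceeds the available range is to reduce it modulo that range [5]. This suggests two questions.

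**(Q1)** What is the capacity when the output of an unstable-noise channel is wrapped?

**(Q2)** When does that capacity depend on knowledge of the initial state?

For integer $c$, the receiver can still whiten the noise by forming $Y_t-cY_{t-1}\bmod 1$. For other $c$ this operation is not defined on the circle, and any uncertainty about the integer part of $V_t$ is amplified at each later step.

### A. The Capacity Problems for a Wrapped Output

Write $\langle x\rangle=x\bmod 1\in\mathbb T=\mathbb R/\mathbb Z$. Logarithms are natural. Entropies on $\mathbb T^n$ are taken relative to the uniform law, so they are nonpositive. The channel is

$$
Y_t=\langle X_t+V_t\rangle,\qquad V_t=\sum_{i=0}^{t-1}g_iW_{t-i},\qquad \frac1n\sum_{t=1}^n\mathbf E X_t^2\le\kappa, \tag{1}
$$

where the $W_t$ are independent $N(0,1)$ and $\kappa>0$. Other ranges follow by scaling, and the response to a known initial state can be subtracted. We impose the following condition throughout.

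**(A)** The function $G(z)=\sum_i g_iz^i$ is real and rational, with no zeros in $|z|<1$ and no poles on $|z|=1$.

The innovation variance is $K_W=g_0^2$. The AR$(c)$ noise corresponds to $G=\sqrt{K_W}/(1-cz)$.

The *unstable modes* $c_1,\dots,c_q$ are the reciprocals of the poles in $|z|<1$, listed with multiplicity. Put $\lambda(G)=\sum_i\log|c_i|$. For a sublist $I$ closed under complex conjugation, put

$$
\lambda_I=\sum_{i\in I}\log|c_i|,\qquad \Theta_I(z)=\prod_{i\in I}\frac{1-c_iz}{c_i-z}.
$$

The filter $\Theta_I$ is stable and all-pass, and $G\Theta_I$ satisfies (A). When $I$ contains all the modes, we write $G^\flat=G\Theta_I$. This is the stable counterpart of $G$.

**Definition I.1.** *Capacities.*
A feedback code sends a uniform message $M$ with inputs $X_t=e_t(M,Y^{t-1})$ that obey the constraint in (1). A non-feedback code has $X_t=e_t(M)$. The suprema of the rates achievable with vanishing average error probability are $C^{fb}(\kappa,G)$ and $C^{nfb}(\kappa,G)$.

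**Definition I.2.** *Stationary reference channels and integer filters.*
(a) For a centered stationary Gaussian process $U$ with spectral density $f$, let

$$
\Phi(f)=-\lim_{n\to\infty}\tfrac1n h(\langle U^n\rangle).
$$

The limit exists by subadditivity. For white noise of variance $s$, we write $\varphi(s)$ for this quantity.

(b) For algebraic $c$, let $P_c\in\mathbb Z[z]$ be the primitive minimal polynomial of $1/c$. Let $\mathcal P(G)$ be the finite set of products $\prod_{i\in I}P_{c_i}$, where $I$ ranges over all sublists of the algebraic modes. It contains the empty product $1$.

**Problem I.1.** *Main problem.*
Express the capacity of (1) in terms of channels with stable noise, and decide for AR$(c)$ when the initial state matters.

### B. Methodology

*Step 1.* We express capacity through entropy rates of wrapped processes.

*Step 2.* We split the noise into a stable process and an exponentially growing term, determined by one Gaussian vector $\xi\in\mathbb R^q$. Each mode whose amplitude can be recovered from the infinite output adds $\log|c_i|$ to the entropy rate.

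*Step 3.* We prove that if no nonzero linear functional of $\xi$ can be recovered, then randomizing the unstable initial state over an arbitrarily large range does not increase the entropy rate. This is the main step.

*Step 4.* Such randomization erases everything except integer combinations of outputs that annihilate the modes. This is where arithmetic enters.

Section II contains the coding theorem and Steps 2 and 4. Section III contains Step 3 and the capacity formulas. Section IV compares the results with earlier work. Supporting proofs are in the Appendix.

### C. Summary of the Main Results

(R1) *Capacity for $\kappa\ge1/12$.* Under (A), both capacities equal

$$
C(G)=\Big[\max_{P\in\mathcal P(G)}\big\{\Phi(|PG|^2)-\lambda(PG)\big\}\Big]^+. \tag{2}
$$

Each term corresponds to cancelling some modes with the integer filter $P$ and paying $\log|c_i|$ for each remaining mode.

(R2) *Every power.* If the modes are transcendental and no ratio of two distinct modes is a root of unity, then

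$$
C^{nfb}(\kappa,G)=\min\Big\{C^{nfb}(\kappa,G^\flat),\ \big[\Phi(|G|^2)-\lambda(G)\big]^+\Big\}. \tag{3}
$$

Feedback does not increase capacity when the second term attains the minimum.

(R3) *Regimes for AR$(c)$.* Fix $K_W>1/(2\pi e)$. For all sufficiently large $|c|$, we have $C(G)>0$ if and only if $c$ is algebraic. At $K_W=1/(2\pi e)$, the value of $C(G)$ exceeds $0.099$ for $c=3$ and is less than $10^{-8}$ for $c=\pi$.

(R4) *Initial state.* For AR$(c)$ with $|c|>1$ and $\kappa\ge1/12$, we determine the capacity when the initial state is an arbitrary unknown real number. It equals $C(G)$ for every $K_W$ exactly when $|c|$ is a Pisot or Salem number.

## II. Characterization of Capacity by Entropy Rates

### A. State-Space Representation and Coding Theorem

Split a minimal realization of $G$ into its unstable and stable parts:

$$
S_t=AS_{t-1}+bW_t,\qquad R_t=A_0R_{t-1}+b_0W_t,\qquad V_t=o^TS_{t-1}+o_0^TR_{t-1}+g_0W_t,
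$$

with $S_0=0$ and $R_0=0$. The matrix $A$ has eigenvalues $c_1,\dots,c_q$, the pair $(A,b)$ is controllable, and $(o^T,A)$ is observable. For a horizon $n$, define $O$ and $O_0$ by

$$
(Os)_t=o^TA^{t-1}s,\qquad (O_0r)_t=o_0^TA_0^{t-1}r,\qquad 1\le t\le n.
$$

The amplitude of the growing term is the nondegenerate Gaussian vector

$$
\xi=\lim_{t\to\infty}A^{-t}S_t=\sum_{t\ge1}A^{-t}bW_t .
$$

A *block input* $X$ is a concatenation of i.i.d. blocks of some length $m$, each taking finitely many values, independent of $W$. Its power is $m^{-1}\sum_{t\le m}\mathbf EX_t^2$. The zero input is included, with $m=1$. Set

$$
Z_t=\langle X_t+V_t\rangle,\qquad F(n)=h(Z^n),\qquad \mathcal F_t=\sigma(X^t,W^t).
$$

The density of $Z^n$ is smooth and positive.

For $L$ a multiple of $m$, the *process restarted at $L$* is driven by $(X_{L+t},W_{L+t})_{t\ge1}$ from the zero state. We mark its variables by a star. It is a copy of the original process, independent of $\mathcal F_L$, and

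$$
Z_{L+1}^{L+n}=\langle Z^{*n}+OS_L+O_0R_L\rangle,\qquad \xi=A^{-L}(S_L+\xi^*). \tag{4}
$$

Conditioning on $\mathcal F_L$ gives $F(L+n)\ge F(L)+F(n)$. The conditional density of $Z_t$ given $Z^{t-1}$ is a mixture of translates of a wrapped $N(0,K_W)$ density. It therefore lies between two positive constants, and $F$ has bounded increments. By Fekete's lemma,

$$
h(G,X):=\lim_{n\to\infty}\frac{F(n)}n=\sup_{n\in m\mathbb N}\frac{F(n)}n. \tag{5}
$$

We write $h(G)=h(G,0)$ and define $C(G)=-h(G)$.

**Theorem II.1.** *Coding theorem.*
With the supremum taken over block inputs of power at most $\kappa$,

$$
C^{nfb}(\kappa,G)=\sup_X h(G,X)-h(G),\qquad C^{nfb}(\kappa,G)\le C^{fb}(\kappa,G)\le C(G).
$$

Both capacities equal $C(G)$ for $\kappa\ge1/12$.

*Proof.* See Appendix A. ∎

### B. Initial States, Reflected Modes, and Integer Filters

**Lemma II.1.** *A Gaussian initial state of fixed size.*
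If $(S,R)$ is a fixed Gaussian vector independent of $W$, then

$$
I(S,R;\,V^n+OS+O_0R)=\mathcal O(\log n).
$$

*Proof.* Write $G=u/v$ in lowest terms. Every free response has a generating function $p/v$, with $p$ a polynomial. The causal filter $1/G$ turns the observation into $W^n$ plus the Taylor coefficients of $p/u$. These grow at most polynomially, by (A). We are left with a Gaussian signal of bounded dimension and polynomial energy in unit white noise. ∎

Let $\mathcal E\subseteq\mathbb R^q$ be $A$-invariant. Let $I$ be the list of eigenvalues of the induced map $A_1$ on $\mathbb R^q/\mathcal E$, and let $\zeta=\xi\bmod\mathcal E$. Since $A$ is cyclic, every sublist closed under complex conjugation arises in this way.

**Lemma II.2.** *Reflection of modes.*
For every block input,

$$
h(G,X)\le h(G\Theta_I,X)+\lambda_I .
$$

Equality holds if $\zeta$ is almost surely a function of $Z^\infty$.

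*Proof.* Let $b_1=b\bmod\mathcal E$, and identify $w\in\ell^2$ with $\widehat w(z)=\sum_t w_tz^{t-1}\in H^2$. The vector $b_1$ is cyclic for $A_1$. Hence $\sum_tA_1^{-t}b_1w_t=0$ if and only if $\widehat w$ vanishes at the points $1/c_i$, $i\in I$, with multiplicity. Equivalently, $\widehat w\in\Theta_IH^2$.

Multiplication by $\Theta_I$ is an isometry onto this subspace. Thus $W-\mathbf E[W|\zeta]$ has the law of white noise passed through $\Theta_I$ from rest, and it is independent of $\zeta$. It follows that $h(Z^n|\zeta)/n\to h(G\Theta_I,X)$.

By (4),

$$
I(\zeta;\mathcal F_n)=h(\zeta)-h(A_1^{-n}\zeta^*)=n\lambda_I
$$

for $n\in m\mathbb N$. Since $F(n)=h(Z^n|\zeta)+I(\zeta;Z^n)$, the inequality follows.

For equality, apply the chain rule and restart the process in each term:

$$
n\lambda_I-I(\zeta;Z^n)=\sum_{L=0,m,\dots,n-m}I(\zeta;\mathcal F_{L+m}\mid\mathcal F_L,Z^n)=\sum_{k=m,2m,\dots,n}I(\zeta;\mathcal F_m\mid Z^k).
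$$

The discrete variable $\eta=(X^m,\lfloor V_1\rfloor,\dots,\lfloor V_m\rfloor)$ has finite entropy, and $\mathcal F_m=\sigma(\eta,Z^m)$. The last summand is therefore $H(\eta|Z^k)-H(\eta|\zeta,Z^k)$. As $k\to\infty$ it tends to $H(\eta|Z^\infty)-H(\eta|\zeta,Z^\infty)=0$. Hence the sum is $o(n)$. ∎

For a nonzero $P=\sum_{i=0}^dp_iz^i\in\mathbb Z[z]$ of degree $d<n$, define

$$
(\Pi_Py)_t=\sum_{i=0}^dp_iy_{t-i},\qquad d<t\le n.
$$

This is a surjective homomorphism $\mathbb T^n\to\mathbb T^{n-d}$, so it maps the uniform law to the uniform law. Let $N_\Sigma\sim N(0,\Sigma)$ be a vector in $\mathbb R^q$, independent of all other variables.

**Lemma II.3.** *Integer filters and large initial states.*
(a) If $X=0$ and $\lambda(PG)=0$, then

$$
F(n)\le h(\Pi_PZ^n)=-n\Phi(|PG|^2)+o(n).
$$

(b) Let $q\ge1$. For every block input, $h(\langle Z^n+ON_\Sigma\rangle)$ has a limit $H_\infty(n)$ as the least eigenvalue of $\Sigma$ tends to infinity. If some mode is transcendental, then $H_\infty(n)=0$. Otherwise there is a $P\in\mathcal P(G)$ with $\lambda(PG)=0$ such that $H_\infty(n)=h(\Pi_PZ^n)$ for all $n>\deg P$.

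*Proof.* (a) The inequality is data processing for the divergence from the uniform law.

Extend $W$ to all integer times and set $R=\sum_{i\ge0}A_0^ib_0W_{-i}$. The initial state $(-\xi,R)$ gives the stationary solution $U=V-O\xi+O_0R$, whose spectral density is $|G|^2$. Since $P$ cancels all the modes, the Cayley–Hamilton theorem gives $\Pi_PO=0$. Thus $\Pi_PU=\Pi_P(V+O_0R)$, and this process is stationary with spectral density $|PG|^2$. By Lemma II.1,

$$
0\le h(\langle\Pi_PU^n\rangle)-h(\Pi_PZ^n)\le I(R;V^n+O_0R)=\mathcal O(\log n).
$$

(b) Adding $ON_\Sigma$ multiplies the Fourier coefficient of the density at $k\in\mathbb Z^n$ by $\exp(-2\pi^2k^TO\Sigma O^Tk)$. The coefficients are absolutely summable. The densities therefore converge uniformly to the density $\rho_\infty$ that retains only the frequencies with $O^Tk=0$, and the entropies converge too.

By observability, $O^Tk=0$ if and only if $\prod_i(x-c_i)$ divides $\sum_tk_tx^{t-1}$. If some mode is transcendental, this forces $k=0$, so $\rho_\infty\equiv1$.

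Otherwise, by Gauss's lemma, the integer polynomials with this divisor are the multiples in $\mathbb Z[x]$ of one primitive polynomial. Up to sign, its reversal is a $P\in\mathcal P(G)$ with $\lambda(PG)=0$. The retained frequencies are exactly $\Pi_P^T\mathbb Z^{n-d}$. Hence $\rho_\infty$ is the density of $\Pi_PZ^n$ composed with $\Pi_P$, and the two have the same entropy. ∎

## III. Capacity Formulas for Unstable Noise

### A. Unrecoverable Modes and the Initial State

Define the limiting error covariance

$$
K^\infty=\mathbf E\operatorname{Cov}(\xi\mid Z^\infty).
$$

**Theorem III.1.** *Saturation.*
Let $q\ge1$, and let $X$ be a block input with $K^\infty\succ0$. Then $H_\infty(n)/n\to h(G,X)$ along multiples of $m$.

For transcendental modes, we have no bound on how large $\Sigma$ must be before $H_\infty(n)$ is approached. The proof must therefore sum over arbitrarily many scales without incurring a constant error at each one. Two lemmas make this possible.

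Let $\rho_\Sigma$ be the density of $\langle Z^n+ON_\Sigma\rangle$, and let $\partial_a$ denote differentiation in the direction $Oa$. Define the Fisher matrix $J_\Sigma$ and the entropy gain from a two-point shift by

$$
a^TJ_\Sigma a=\int\frac{(\partial_a\rho_\Sigma)^2}{\rho_\Sigma},\qquad
\mathrm{JS}_\Sigma(a)=h\Big(\frac{\rho_\Sigma+\rho_\Sigma(\cdot-Oa)}2\Big)-h(\rho_\Sigma).
$$

**Lemma III.1.** *Two-point shifts and Fisher information.*
For $0\prec\Sigma_-\prec\Sigma\prec\Sigma_+$ and $a\in\mathbb R^q$, the following hold.

(a) $J_\Sigma\preceq\Sigma^{-1}$, and $h(\rho_{\Sigma_+})-h(\rho_\Sigma)\le\frac12\operatorname{tr}(\Sigma_+J_\Sigma)$.

(b) $\mathrm{JS}_{\Sigma_+}(a)\le \mathrm{JS}_\Sigma(a)\le\frac14a^TJ_\Sigma a$.

(c) $\mathrm{JS}_\Sigma(a)\ge\frac1{16}a^TJ_\Sigma a-\frac1{192}\big(a^T(\Sigma-\Sigma_-)^{-1}a\big)\big(a^TJ_{\Sigma_-}a\big)$.

*Proof.* See Appendix B. ∎

Let $\Gamma$ be an independent standard Gaussian vector in the stable state space, and put $T_j=R_j+\tau\Gamma$. If there is no stable part, these variables are omitted. Let $\widehat S_j$ be a conditionally independent copy of $S_j$ given $(Z^j,T_j)$, and put $D_j=A^{-j}(S_j-\widehat S_j)$.

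**Lemma III.2.** *Uncertainty at every scale.*
If $K^\infty\succ0$, there are positive constants $\tau,\mu,\beta,j_0$ such that

$$
\mathbf E\big[D_jD_j^T\,\mathbf 1_{\{|D_j|\le\beta\}}\big]\succeq\mu I\qquad\text{for all }j\ge j_0.
$$

*Proof.* See Appendix C. ∎

*Proof of Theorem III.1.*

(i) *Choice of scales.* Choose a multiple $\ell\ge j_0$ of $m$ such that $\theta=\|A^{-\ell}\|$ satisfies $\theta^2\le\min\{1/2,\ \mu/(16\beta^2)\}$. Put $\omega=\|A^\ell\|$ and $r^2=\beta^4\omega^2/\mu$. For $k\ge0$ define

$$
\Sigma_k=r^2A^{k\ell}(A^{k\ell})^T,\qquad H_k=h(\rho_{\Sigma_k}),\qquad x_k=\operatorname{tr}(\Sigma_kJ_{\Sigma_k}).
$$

Then $\omega^{-2}\Sigma_{k+1}\preceq\Sigma_k\preceq\theta^2\Sigma_{k+1}$. Lemmas III.1(a) and II.1 give

$$
0\le x_k\le q,\qquad H_{k+1}-H_k\le\tfrac12\omega^2x_k,\qquad H_1=F(n)+\mathcal O(\log n). \tag{6}
$$

(ii) *An upper bound on the total gain.* Let $n$ and $L$ be multiples of $m$. Let $Z'$ be an independent copy of $Z^n$, and put $\Xi=OS_L+O_0T_L$. All sums involving $Z'$ are taken modulo one. Define

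$$
\psi_k=h(Z'+ON_{\Sigma_k}+\Xi\mid Z^L)-H_k=I(\Xi;\,Z'+ON_{\Sigma_k}+\Xi\mid Z^L)\ge0 .
$$

Data processing gives $\psi_1\le h(Z'+\Xi|Z^L)-F(n)$. By (4),

$$
h(Z'+\Xi\mid Z^L,\Gamma)=F(L+n)-F(L).
$$

Moreover, $I(\Gamma;Z'+\Xi|Z^L)\le I(\Gamma;Z'+\tau O_0\Gamma)$, which is $\mathcal O(\log n)$ by Lemma II.1. Hence, uniformly in $L$,

$$
\psi_1\le F(L+n)-F(L)-F(n)+\mathcal O(\log n). \tag{7}
$$

(iii) *Reduction to two points.* Let $k\ge1$ and $j=k\ell\le L$. Write $N_{\Sigma_{k+1}}=N_{\Sigma_k}+N'$, with independent summands. Then

$$
\psi_k-\psi_{k+1}=H_{k+1}-H_k-I(N';\,Z'+ON_{\Sigma_{k+1}}+\Xi\mid Z^L). \tag{8}
$$

Restart the process at $L-j$, so that

$$
S_L=A^jS_{L-j}+S_j^*,\qquad T_L=A_0^jR_{L-j}+T_j^*,\qquad T_j^*=R_j^*+\tau\Gamma.
$$

Draw $\widehat S_j^*$ from the conditional law of $S_j^*$ given $(Z^{*j},T_j^*)$, using fresh randomness. Let $\mathcal H$ be generated by $\mathcal F_{L-j}$, $Z^{*j}$, $T_j^*$ and the unordered pair $\{S_j^*,\widehat S_j^*\}$.

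The field $\mathcal H$ contains $\sigma(Z^L)$ and is independent of $N'$. Conditioning on $\mathcal H$ instead of $Z^L$ can therefore only increase the information in (8). Given $\mathcal H$, exchangeability makes $\Xi$ uniform on two points whose difference is $\pm Oa$, where $a=A^jD_j^*$. The information conditioned on $\mathcal H$ is thus

$$
\mathbf E\big[H_{k+1}+\mathrm{JS}_{\Sigma_{k+1}}(a)-H_k-\mathrm{JS}_{\Sigma_k}(a)\big].
$$

Substituting into (8),

$$
\psi_k-\psi_{k+1}\ge\mathbf E\big[\mathrm{JS}_{\Sigma_k}(a)-\mathrm{JS}_{\Sigma_{k+1}}(a)\big]. \tag{9}
$$

(iv) *The gain at one scale.* The integrand in (9) is nonnegative by Lemma III.1(b), so we may restrict it to the event $\mathcal B=\{|D_j^*|\le\beta\}$. Lemma III.2 gives

$$
\mathbf E[a^TJ_{\Sigma_k}a\,\mathbf 1_{\mathcal B}]\ge\mu x_k/r^2.
$$

On $\mathcal B$ we have $aa^T\preceq(\beta^2/r^2)\Sigma_k$. Also $\Sigma_k-\Sigma_{k-1}\succeq\Sigma_k/2$. Therefore

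$$
a^TJ_{\Sigma_{k+1}}a\le\frac{\beta^2\theta^2}{r^2}x_{k+1},\qquad
a^TJ_{\Sigma_{k-1}}a\le\frac{\beta^2\omega^2}{r^2}x_{k-1},\qquad
a^T(\Sigma_k-\Sigma_{k-1})^{-1}a\le\frac{2\beta^2}{r^2}.
$$

Apply Lemma III.1(c) at scale $k$ and Lemma III.1(b) at scale $k+1$. With our choices of $\theta$ and $r$, this yields

$$
\begin{aligned}
\psi_k-\psi_{k+1}&\ge\frac1{r^2}\Big(\frac\mu{16}x_k-\frac{\beta^4\omega^2}{96r^2}x_{k-1}-\frac{\beta^2\theta^2}4x_{k+1}\Big)\\
&\ge\frac\mu{64r^2}\,(4x_k-x_{k-1}-x_{k+1}).
\end{aligned} \tag{10}
$$

(v) *Summation.* Sum (10) over $1\le k\le\bar k$, where $\bar k\ell\le L$. Since $\psi_{\bar k+1}\ge0$ and $x_0,x_{\bar k+1}\le q$,

$$
\sum_{k=1}^{\bar k}x_k\le q+\frac{32r^2}\mu\psi_1 .
$$

Put $B=16\omega^2r^2/\mu$. From (6) and (7),

$$
H_{\bar k+1}\le F(n)+B\big[F(L+n)-F(L)-F(n)\big]+\mathcal O(\log n),
$$

with constants independent of $n$, $L$ and $\bar k$.

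Fix $n$ and $\bar k$, and let $L\to\infty$ through multiples of $n$. The increments $F(L+n)-F(L)$ have Cesàro mean $nh(G,X)$, so their lower limit is at most that number. Now let $\bar k\to\infty$. We obtain

$$
F(n)\le H_\infty(n)\le F(n)+B\big[nh(G,X)-F(n)\big]+\mathcal O(\log n).
$$

The bracket is $o(n)$ by (5). ∎

### B. Capacity for ARMA Noise of Any Order

Let $\mathcal E$ be the range of $K^\infty$. Since $\xi-\mathbf E[\xi|Z^\infty]\in\mathcal E$ almost surely, $\xi\bmod\mathcal E$ is a function of $Z^\infty$. Conditioning also on $\mathcal F_m$ and using (4) gives

$$
K^\infty\succeq A^{-m}K^\infty(A^{-m})^T,\qquad\text{and hence}\qquad A^m\mathcal E=\mathcal E. \tag{11}
$$

**Theorem III.2.** *Capacity for $\kappa\ge1/12$.*
Under (A), $C(G)$ is given by (2). It is the feedback and non-feedback capacity for $\kappa\ge1/12$, and an upper bound on both for every $\kappa$.

*Proof.* By Theorem II.1, it suffices to compute $h(G)$.

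Let $P\in\mathcal P(G)$, and let $I$ list the unstable modes of $PG$. Then $\lambda(PG\Theta_I)=0$. Lemmas II.2 and II.3(a) give

$$
h(G)\le h(G\Theta_I)+\lambda_I\le-\Phi(|PG|^2)+\lambda(PG). \tag{12}
$$

Also $h(G)\le0$. We show by induction on $q$ that either $h(G)=0$ or the two ends of (12) are equal for some $P$. For $q=0$, apply Lemma II.3(a) with $P=1$. For $q\ge1$, take $X=0$ and $m=1$, so that $\mathcal E$ is $A$-invariant by (11).

*Case 1: $\mathcal E=\mathbb R^q$.* Theorem III.1 and Lemma II.3 give either $h(G)=0$, or $h(G)=-\Phi(|PG|^2)$ for some $P\in\mathcal P(G)$ with $\lambda(PG)=0$.

*Case 2: $\mathcal E\ne\mathbb R^q$.* Lemma II.2 gives $h(G)=h(G_1)+\lambda_I$, where $G_1=G\Theta_I$ has fewer unstable modes and $\lambda_I>0$. In particular $h(G_1)<0$. By induction, some $P\in\mathcal P(G_1)\subseteq\mathcal P(G)$ satisfies

$$
h(G)=-\Phi(|PG|^2)+\lambda(PG_1)+\lambda_I\ge-\Phi(|PG|^2)+\lambda(PG).
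$$

Together with (12), this gives equality. ∎

**Theorem III.3.** *Non-feedback capacity at every power.*
Assume (A). Suppose that all the modes are transcendental and that $c_i/c_j$ is not a root of unity whenever $c_i\ne c_j$. Then (3) holds for every $\kappa>0$. If the second term attains the minimum, then $C^{fb}(\kappa,G)=C^{nfb}(\kappa,G)$. This is the case whenever $\kappa\ge e^{-2\lambda(G)}/12$.

*Proof.* Under the condition on ratios, $A^m$ has one Jordan block for each eigenvalue. Since $A$ commutes with $A^m$, it is a polynomial in $A^m$. By (11), $\mathcal E$ is then $A$-invariant for every block input. We claim that

$$
h(G,X)=\min\{0,\ h(G^\flat,X)+\lambda(G)\}. \tag{13}
$$

The upper bound follows from Lemma II.2. For equality we use induction on $q$, the case $q=0$ being trivial. If $\mathcal E=\mathbb R^q$, Theorem III.1 and Lemma II.3(b) give $h(G,X)=0$. Otherwise $h(G,X)=h(G_1,X)+\lambda_I$ as above, with $h(G_1,X)<0$. The induction hypothesis then gives $h(G,X)=h(G^\flat,X)+\lambda(G)$.

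Insert (13) into Theorem II.1 and use $h(G^\flat)=-\Phi(|G|^2)$. This proves (3). The second term in (3) is $C(G)$, which bounds the feedback capacity.

Finally, let $X$ be i.i.d., uniform on the midpoints of a fine equal partition of the centered interval of length $e^{-\lambda(G)}$. Its power is at most $e^{-2\lambda(G)}/12$. By (5), $h(G^\flat,X)$ is at least the entropy of the first output. As the mesh tends to zero, that entropy converges to a value at least $-\lambda(G)$. Thus (13) gives $\sup_Xh(G,X)=0$. ∎

### C. Explicit Regimes and the Role of the Initial State

The quantity $\Phi$ is an entropy rate. The next lemma bounds it by single-letter expressions.

**Lemma III.3.** *Bounds for stationary noise.*
Let the stationary process with spectral density $f$ have variance $s_0$ and one-step prediction error variance $s_1>0$. Then

$$
\max\{\varphi(s_0),\ -\tfrac12\log(2\pi es_1)\}\le\Phi(f)\le\varphi(s_1).
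$$

The function $\varphi$ decreases to zero and satisfies

$$
\varphi(s)\ge e^{-4\pi^2s},\qquad 0\le\varphi(s)+\tfrac12\log(2\pi es)\le\sum_{k\ne0}e^{-k^2/(8s)}.
$$

*Proof.* See Appendix D. ∎

**Corollary III.1.** *Transcendental and algebraic regimes.*
(a) Assume (A), $q\ge1$, and that all the modes are transcendental. Write $\lambda=\lambda(G)$. Then $C(G)=[\Phi(|G|^2)-\lambda]^+$, and

$$
0\le C(G)-\Big[\frac12\log\frac1{2\pi eK_W}\Big]^+\le3\exp(-2e^{2\lambda}).
$$

If $\varphi(K_We^{-2\lambda})\le\lambda$, both capacities vanish for every $\kappa$.

(b) For AR$(c)$ noise with $c$ algebraic and $|c|>1$,

$$
C(G)=\max\big\{\Phi(|G|^2)-\log|c|,\ \Phi(|P_cG|^2)\big\}>0 .
$$

If $c=u/v$ in lowest terms, the second term is $\varphi(v^2K_W)$.

(c) Fix $K_W>1/(2\pi e)$. For AR$(c)$ noise with $|c|$ sufficiently large, $C(G)>0$ if and only if $c$ is algebraic.

*Proof.* The formulas are instances of (2), and positivity in (b) follows from $\varphi>0$. For $f=|G|^2$, we have $s_1=G^\flat(0)^2=K_We^{-2\lambda}$. Lemma III.3 gives the lower bound and the vanishing criterion in (a).

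For $K_W\le1/(2\pi e)$, the gap in (a) is at most

$$
\sum_{k\ne0}\exp\Big(-\frac{\pi e}4e^{2\lambda}k^2\Big)\le3\exp(-2e^{2\lambda}).
$$

For larger $K_W$, the same bound follows from the monotonicity of $\varphi$.

For (c), note that $\varphi(K_W/c^2)-\log|c|\to-\frac12\log(2\pi eK_W)<0$ as $|c|\to\infty$. ∎

**Remark III.1.** *Discontinuity in $c$.*
The numbers in (R3) follow from $e^{-2\pi/e}>0.099$ and $3e^{-2\pi^2}<10^{-8}$. In the range of part (c), $C(G)$ is discontinuous at every algebraic $c$. Each finite-block entropy $F(n)$ is continuous in $c$, so the discontinuity appears only in the limit of long blocks.

We now answer (Q2) for

$$
V_t=cV_{t-1}+\sqrt{K_W}\,W_t,\qquad V_0=v_0.
$$

Let $C^u(G)$ be the capacity when the code cannot depend on $v_0$ and the error probability must vanish uniformly over $v_0\in\mathbb R$. This is the compound formulation mentioned in [1].

A real number greater than one is a *Pisot or Salem number* if it is an algebraic integer whose other conjugates lie in the closed unit disc. For algebraic $c$, the Mahler measure is

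$$
\mathsf M(c)=\exp\int_0^1\log|P_c(e^{2\pi ix})|\,dx.
$$

By Jensen's formula, $\mathsf M(c)\ge|c|$ for $|c|>1$, with equality exactly when $|c|$ is a Pisot or Salem number.

**Theorem III.4.** *Unknown initial state for AR$(c)$ noise.*
Let $|c|>1$ and $\kappa\ge1/12$. The following hold with or without feedback.

(a) $C^u(G)=0$ for transcendental $c$, and $C^u(G)=\Phi(|P_cG|^2)$ for algebraic $c$.

(b) For algebraic $c$, $C(G)-C^u(G)\to\log(\mathsf M(c)/|c|)$ as $K_W\to0$.

(c) $C^u(G)=C(G)$ for every $K_W>0$ if and only if $|c|$ is a Pisot or Salem number.

*Proof.* Here $Z=\langle V\rangle$ denotes the wrapped noise started at zero.

(a) A code with error probability at most $\epsilon$ for all $v_0$ has the same guarantee for $V_0=N_\Sigma$. The feedback converse of Appendix A, followed by $\Sigma\to\infty$, shows that its rate $\mathsf R$ satisfies

$$
(1-\epsilon)n\mathsf R-\log2\le-H_\infty(n).
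$$

Lemma II.3 gives the upper bounds.

For algebraic $c$, use i.i.d. uniform inputs and let the decoder apply $\Pi_{P_c}$. The filtered input is uniform. The filtered noise does not involve $v_0$ and is a stationary moving average with spectral density $|P_cG|^2$. The information density is the log-density of this wrapped noise. For a stationary ergodic process with finite divergence rate from an i.i.d. reference law, the normalized log-density converges almost surely to that rate [18]. Random coding, as in Appendix A, therefore achieves $\Phi(|P_cG|^2)$.

(b) By Kolmogorov's formula, the prediction error variances for $|G|^2$ and $|P_cG|^2$ are $K_W/c^2$ and $K_W\mathsf M(c)^2/c^2$. By Lemma III.3, the two terms in Corollary III.1(b) are

$$
-\tfrac12\log(2\pi eK_W)+o(1)\qquad\text{and}\qquad-\tfrac12\log(2\pi eK_W)-\log\frac{\mathsf M(c)}{|c|}+o(1).
$$

(c) Necessity follows from (a), (b) and Corollary III.1(a).

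For sufficiency, let $P=P_c$ and $d=\deg P$. Since $c$ is an algebraic integer, $P(0)=\pm1$. Choose $a_1,\dots,a_d$ independent and uniform on $[0,1)$, and continue them as a real sequence by $\Pi_Pa=0$. The recursion has integer coefficients, so $\langle a^n\rangle$ has the Haar law on the kernel of $\Pi_P$ in $\mathbb T^n$. Consequently,

$$
h(\Pi_PZ^n)-F(n)=h(\langle Z^n+a^n\rangle)-F(n)\le I(a^n;V^n+a^n).
$$

The sequence $a_t$ is a combination of the $t$-th powers of the conjugates of $c$, with bounded coefficients. The filter $1/G$ removes the term in $c^t$ for $t\ge2$, and the other terms stay bounded. The filtered signal lies in a fixed subspace of dimension $d$ and has energy $\mathcal O(n)$. The information is therefore $\mathcal O(\log n)$, and Lemma II.3(a) gives $C(G)=\Phi(|P_cG|^2)$. ∎

## IV. Related Literature and Comparison with the Main Results

### A. Unstable Noise with an Unwrapped Output

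Kim [2] characterized the feedback capacity for stationary Gaussian noise; see also Fay and Sabag [4]. Sabag, Kostina and Hassibi [3] gave a convex program that covers unstable state-space noise. These works, like [1], assume a real-valued output. Our proofs use none of their capacity formulas, and they do not depend on the disagreement between [1] and [2].

The division of an unstable process into a stable counterpart and a component of information rate $\log|c|$ is central to Sahai and Mitter [7]. Lemma II.2 uses that idea. Derpich, Müller and Østergaard [8] study the entropy gain of non-minimum-phase filters and its sensitivity to initial states. That sensitivity is the reason for the condition on zeros in (A).

### B. Wrapped Observations

Ordentlich et al. [5] analyze the unwrapping of stationary Gaussian signals by prediction. The feedback converse in Theorem II.1 is the usual argument for modulo-additive channels, as in Alajaji [6]. It reduces capacity to a noise entropy rate but does not evaluate that rate.

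Orbits of expanding maps have been used as analog codes by Chen and Wornell [9] and by Vaishampayan and Costa [10]. Here the orbit $\langle c^t\xi\rangle$ plays the role of an interfering codeword. Formula (13) is the output entropy one would expect from a random interfering codebook of rate $\log|c|$, and it holds for every transcendental $c$ with $|c|>1$. We know of no earlier evaluation of the wrapped entropy rate for a non-integer unstable pole.

### C. Self-Similar Measures

The closest mathematical precedent is the theory of dimension drop for self-similar measures. Hochman [11] obtained the dimension formula under exponential separation, and Varjú [12] treated all transcendental Bernoulli convolutions. Proofs of the general formula on the line appeared in 2026 [15], [16]. In those results, as in (2), entropy falls below its natural bound only through exact algebraic relations.

We borrow three ideas from this literature: entropy growth under convolution [11], entropy between two scales combined with a decomposition into two-point laws [13], and the accumulation of conditional variances over scales [14]. The cited dimension theorems concern measures on a space of fixed dimension, and we do not invoke them. Our smoothed densities live on tori of growing dimension. The estimate needed here is (10), which is linear in the Fisher informations and has neither an additive error nor a dependence on $n$.

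## V. Conclusion

Under (A) and for $\kappa\ge1/12$, the capacity of an AGN channel with unstable noise and a wrapped output is given by (2). Transcendental modes cannot be cancelled, and they can reduce the capacity to zero at a finite noise level. Algebraic modes can be cancelled by integer filters. For unstable AR$(c)$ noise in this power range, the initial state is irrelevant at all noise levels exactly when $|c|$ is a Pisot or Salem number.

For $\kappa<1/12$, we have not determined the feedback capacity when the first term of (3) is the smaller one, and we have not extended (3) beyond the hypotheses of Theorem III.3. Poles on the unit circle are not treated.

## VI. Appendix

### A. Proof of Theorem II.1

*Converses.* For a fixed message, the map from $\langle V^n\rangle$ to $Y^n$ is triangular and preserves the uniform law, even with feedback. Hence

$$
I(M;Y^n)=h(Y^n)-h(\langle V^n\rangle)\le-h(\langle V^n\rangle).
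$$

Fano's inequality gives $C^{fb}\le C(G)$. For a non-feedback code, let $X$ be an i.i.d. concatenation of uniformly chosen codewords. Then $h(Y^n)\le nh(G,X)$ by (5), which gives the non-feedback converse.

*Information stability.* Fix a block input, and let $f_n$ be the density of $Z^n$. The variables $\iota_n=-n^{-1}\log f_n(Z^n)$ are uniformly bounded, and their means tend to $h(G,X)$.

Fix $\ell\in m\mathbb N$, and let $Z^{(i)}$ consist of the first $\ell$ outputs of the process restarted at $i\ell$. These vectors are i.i.d. By (4), the conditional density of $Z_{i\ell+1}^{i\ell+\ell}$ given $\mathcal F_{i\ell}$, evaluated at its actual value, is $f_\ell(Z^{(i)})$. Hence

$$
f_{k\ell}(Z^{k\ell})\Big/\prod_{i=0}^{k-1}f_\ell(Z^{(i)})
$$

is a martingale of mean one. Markov's inequality and the law of large numbers give $\mathbf P\{\iota_n<F(\ell)/\ell-\epsilon\}\to0$ along multiples of $\ell$. Since $\log f_n(Z^n)$ has bounded increments, this holds along all $n$.

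Taking $\ell$ large shows that $\mathbf P\{\iota_n<h(G,X)-\epsilon\}\to0$ for every $\epsilon>0$. Together with boundedness and convergence of the means, this gives $\iota_n\to h(G,X)$ in probability.

*Achievability.* Apply this conclusion to $X$ and to the zero input. The normalized information density converges in probability to $h(G,X)-h(G)$. Feinstein's lemma gives codes of any smaller rate whose codewords have power at most $\kappa(1+\epsilon)$. Appending $\lceil\epsilon n\rceil$ zeros restores the constraint, and we let $\epsilon\to0$.

For $\kappa\ge1/12$, take $X$ i.i.d., uniform on the midpoints of a fine equal partition of $[-\frac12,\frac12]$. Then $h(G,X)\ge F(1)$, and $F(1)\to0$ as the mesh tends to zero. ∎

### B. Proof of Lemma III.1

For $N\sim N(0,\Lambda)$ and smooth $u$, Gaussian integration by parts gives

$$
\partial_a\mathbf E\,u(x-ON)=-\mathbf E\big[(a^T\Lambda^{-1}N)\,u(x-ON)\big]. \tag{14}
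$$

(a) Take $u$ to be the density of $Z^n$ and $\Lambda=\Sigma$. The Cauchy–Schwarz inequality and integration in $x$ give $J_\Sigma\preceq\Sigma^{-1}$. Fisher information decreases under convolution, so de Bruijn's identity gives

$$
h(\rho_{\Sigma_+})-h(\rho_\Sigma)=\frac12\int_0^1\operatorname{tr}\big((\Sigma_+-\Sigma)J_{\Sigma+t(\Sigma_+-\Sigma)}\big)\,dt\le\frac12\operatorname{tr}(\Sigma_+J_\Sigma).
$$

(b) The first inequality is data processing. For the second, we use a standard comparison of divergences [17]. For densities $p_1,p_2$ and $y=(p_1-p_2)/(p_1+p_2)$, the Jensen–Shannon divergence equals

$$
\int\frac{p_1+p_2}2\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}.
$$

The series lies between $y^2/2$ and $y^2$. The divergence therefore lies between $\frac14\|\sqrt{p_1}-\sqrt{p_2}\|_2^2$ and $\|\sqrt{p_1}-\sqrt{p_2}\|_2^2$.

Put $w=\sqrt{\rho_\Sigma}$, and let primes denote $\partial_a$. Parseval's identity and the bounds $x^2-x^4/12\le2(1-\cos x)\le x^2$ now give

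$$
\tfrac14\|w'\|_2^2-\tfrac1{48}\|w''\|_2^2\le \mathrm{JS}_\Sigma(a)\le\|w'\|_2^2=\tfrac14a^TJ_\Sigma a. \tag{15}
$$

(c) We use a second-derivative estimate of the kind found in [19]. Integration by parts gives $\int w''(w')^2/w=\frac13\int(w')^4/w^2\ge0$. Hence

$$
\int\frac{(\rho_\Sigma'')^2}{\rho_\Sigma}=4\int\Big(w''+\frac{(w')^2}w\Big)^2\ge4\|w''\|_2^2.
$$

Apply (14) with $u=\rho_{\Sigma_-}'$ and $\Lambda=\Sigma-\Sigma_-$. By the Cauchy–Schwarz inequality,

$$
\frac{\rho_\Sigma''(x)^2}{\rho_\Sigma(x)}\le\mathbf E\Big[(a^T\Lambda^{-1}N)^2\,\frac{(\rho_{\Sigma_-}')^2}{\rho_{\Sigma_-}}(x-ON)\Big].
$$

Integrating gives $4\|w''\|_2^2\le(a^T\Lambda^{-1}a)(a^TJ_{\Sigma_-}a)$. Substitute this into (15). ∎

### C. Proof of Lemma III.2

Let $4\mu$ be the least eigenvalue of $K^\infty$. For a unit vector $u$, put

$$
\varepsilon=u^T(\xi-\mathbf E[\xi|Z^\infty]),\qquad \gamma(Z^\infty,T_j)=\mathbf E[\varepsilon\mid Z^\infty,T_j].
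$$

Since $\Gamma$ is independent of $(X,W)$, we have $\mathbf E[\varepsilon\operatorname{sgn}\gamma(Z^\infty,\tau\Gamma)]=0$. Given $(X,W)$, the densities of $T_j$ and $\tau\Gamma$ differ by at most $|R_j|/\tau$ in $L^1$, by Pinsker's inequality. Consequently,

$$
\mathbf E|\gamma|=\mathbf E[\varepsilon\operatorname{sgn}\gamma(Z^\infty,T_j)]\le\mathbf E[|\varepsilon|\,|R_j|]/\tau.
$$

The moments $\mathbf E|R_j|^2$ and $\mathbf E\gamma^4\le\mathbf E\varepsilon^4$ are uniformly bounded. By Hölder's inequality, $\mathbf E\gamma^2\to0$ as $\tau\to\infty$, uniformly in $j$ and $u$. Fix $\tau$ so that $\mathbf E\gamma^2\le2\mu$. Then

$$
\mathbf E\operatorname{Var}(u^T\xi\mid Z^j,T_j)\ge\mathbf E\operatorname{Var}(u^T\xi\mid Z^\infty,T_j)=\mathbf E\varepsilon^2-\mathbf E\gamma^2\ge2\mu.
$$

Since $A^{-j}S_j\to\xi$ in $L^2$, for all large $j$ we obtain

$$
\mathbf E D_jD_j^T=2\,\mathbf E\operatorname{Cov}(A^{-j}S_j\mid Z^j,T_j)\succeq2\mu I.
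$$

The fourth moments of $D_j$ are uniformly bounded. We may therefore choose $\beta$ so that $\mathbf E[|D_j|^2\mathbf 1_{\{|D_j|>\beta\}}]\le\mu$ for all $j$. ∎

### D. Proof of Lemma III.3

The lower bounds on $\Phi$ follow from $h(\langle U^n\rangle)\le\min\{nh(\langle U_1\rangle),\,h(U^n)\}$. The upper bound follows by conditioning each $\langle U_t\rangle$ on the entire unwrapped past.

Adding independent noise increases entropy, and a wrapped Gaussian density tends uniformly to one as its variance grows. Thus $\varphi$ decreases to zero. The variational formula for divergence, with the test function $t\cos2\pi x$, gives

$$
\varphi(s)\ge\sup_t\{te^{-2\pi^2s}-t^2/4\}=e^{-4\pi^2s}.
$$

Finally, let $p$ be the $N(0,s)$ density. Using $0\le\log(1+\sum_k y_k)\le\sum_k\sqrt{y_k}$ for $y_k\ge0$, we get

$$
0\le\varphi(s)+\tfrac12\log(2\pi es)=\int p(x)\log\Big(1+\sum_{k\ne0}\frac{p(x+k)}{p(x)}\Big)dx\le\sum_{k\ne0}e^{-k^2/(8s)}.\qquad∎
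$$
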